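# THE CRITICAL GAIN IN RECURSIVE ESTIMATION OF DISTRIBUTIONAL FIX-POINTS

Claude

*Autonomous unpublished manuscript*

### Abstract

Embrechts and Walk estimate the solution of $S\stackrel{d}{=}\Psi\circ S$ by stochastic approximation, where $\Psi$ is a random nondecreasing map with Lipschitz constant $L$ and $EL<1$. For independent observations with finite second moments and gains $c/n$, they state that the mean squared $L_2$-error has order $1/n$ if $EL<1-1/(2c)$. We give counterexamples, and show that the best threshold in terms of the law of $L>0$ has $E\sqrt L$ in place of $EL$. For nondegenerate perpetuities with positive discount factors independent of the payments, we determine the critical value of $c$ and the error exponent below it. If the discount factor is constant, the critical value depends on the payments only through the correlation dimension of $S$. Explicit formulas are obtained for absolutely continuous payments, and for finitely many exponentially separated maps, some of which may expand. Under an exponential moment condition the critical value is also found for the G/G/1 waiting time.

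RANDOM EQUATION; STOCHASTIC APPROXIMATION; CRITICAL GAIN; LOWER BOUND; PERPETUITY; CORRELATION DIMENSION; EXPONENTIAL SEPARATION; G/G/1

AMS SUBJECT CLASSIFICATION: PRIMARY 62L20; SECONDARY 60H25; 28A80; 60K25

## 1. Introduction

Let $\Psi$ be a random nondecreasing Lipschitz map of $\mathbb R$, with minimal Lipschitz constant $L$. If $EL<1$ and $E|\Psi(0)|<\infty$, the equation

$$S\stackrel{d}{=}\Psi\circ S\qquad(S\text{ and }\Psi\text{ independent})\tag{1}$$

determines a distribution function $F_S$ with finite mean. Perpetuities and stationary waiting times provide standard examples (Goldie (1991)). Embrechts and Walk (2000) estimate $F_S$ from copies $\Psi_1,\Psi_2,\ldots$ of $\Psi$ by

$$R_{n+1}=(1-\alpha_n)R_n+\alpha_nR_n\circ\Psi_n^{-1},\qquad \Psi_n^{-1}(t):=\sup\{u:\Psi_n(u)\le t\}.\tag{2}$$

Their Section 4 concerns the error

$$\Delta_n:=E\int(R_n(t)-F_S(t))^2\,dt.$$

For independent copies with finite second moments and gains $\alpha_n=c/n$, it states that $n\Delta_n$ converges whenever

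$$EL<1-\frac1{2c}.\tag{3}$$

We determine how small $c$ can be taken. Condition (3) turns out to be neither sufficient nor necessary. For example, let $\Psi(t)=\frac25(U+t)$ with $P(U=1)=\frac1{10}=1-P(U=0)$, and let $\alpha_n=1/n$. Then (3) holds, but $\Delta_n=n^{-0.854\ldots+o(1)}$ for every starting estimate with finite mean. The discrepancy arises because $EL$ bounds the mean operator of (2) in $L_1$, whereas the error is measured in $L_2$.

In finite dimensions the threshold for $c$ is given by an eigenvalue (Chung (1954), Fabian (1968)). The Hilbert space theory likewise uses a spectral condition (Walk (1977), and Remark b) in Section 4 of Embrechts and Walk (2000)). With a constant discount factor, (2) is also the one-state case of distributional temporal difference learning. There the square root of the discount factor is a known $L_2$-contraction constant (Rowland et al. (2018)), and Peng, Zhang and Zhang (2024) prove nearly minimax finite-sample bounds. These results do not locate the threshold for a given $\Psi$. For perpetuities the spectral condition does not involve the payments at all, whereas we show that the true threshold does.

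Our formula for finitely many affine maps uses the theorem of Shmerkin (2019) on $L^q$-dimensions, which builds on Hochman (2014). That theorem requires every map to contract, and so excludes the perpetuities with power tails of implicit renewal theory. Kittle and Kogler (2025) treat the Hausdorff dimension for systems that contract only on average. We need an $L_2$-estimate for such systems, and obtain it by a rearrangement argument (Lemma 4).

The results are stated in Section 2 and proved in Sections 3–5.

## 2. Results on the rate of convergence

Throughout, the $\Psi_n$ are independent copies of $\Psi$, and

$$EL<1,\quad EL^2<\infty,\quad E\Psi(0)^2<\infty,\quad \alpha_n\in(0,1],\quad n\alpha_n\to c\in(0,\infty).$$

The starting estimate $R_1$ is a fixed member of the class $\Gamma_1$ of distribution functions $F$ with $y(F):=\int|x|\,dF(x)<\infty$. We write $\|\cdot\|_p$ for the norm of $L_p(\mathbb R)$ and omit the index when $p=2$. The letter $C$ denotes finite constants that may change from line to line.

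Put $v(\pm\infty):=0$ for $v\in L_p(\mathbb R)$. The substitution $t=\Psi(u)$ gives $\|v\circ\Psi^{-1}\|_p^p\le L\|v\|_p^p$. Hence $Tv:=E(v\circ\Psi^{-1})$ defines a positive operator with

$$\|Tv\|_p\le E(L^{1/p})\,\|v\|_p,\qquad 1\le p<\infty.\tag{4}$$

With $\xi:=F_S\circ\Psi^{-1}-F_S$ and $x^{c(I-T)}:=\exp(c(I-T)\log x)$, let

$$V(c):=c^2\int_0^1x^{-2}\,E\|x^{c(I-T)}\xi\|^2\,dx.$$

This is positive unless $S$ is constant. Indeed, if $\xi=0$ a.s., then some realization of $\Psi$ with $L<1$ preserves $F_S$, and iterating it shows that $F_S$ is a point mass.

**Theorem 1.** a) *If $2c(1-E\sqrt L)>1$, then $n\Delta_n\to V(c)<\infty$.*

b) *Prescribe a law for $L$ on $(0,\infty)$ with $EL<1$, $EL^2<\infty$ and $2c(1-E\sqrt L)<1$. Then there is an affine $\Psi$ whose Lipschitz constant has this law and for which $n\Delta_n\to\infty$ for every $R_1\in\Gamma_1$.*

Thus the law of $L$ alone cannot give a better threshold. We now find the individual thresholds in the two applications of Embrechts and Walk.

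**First application.** Let $\Psi(t)=M(U+t)$, where the discount factor $M>0$ and the payment $U$ are independent and square integrable, and $EM<1$. Assume one of the following:

(i) $U$ is not constant;

(ii) $U$ is a positive constant, $M$ is not constant, and $R_1$ is concentrated on $[0,\infty)$.

In both cases the perpetuity $S$ is not constant. Put

$$h:=1_{[0,1)},\qquad N_k:=\|T^kh\|,\qquad r:=\limsup N_k^{1/k},\qquad \underline r:=\liminf N_k^{1/k}.$$

With $\Phi_k:=\Psi_1\circ\cdots\circ\Psi_k$ one has $T^kh(t)=P(t\in\Phi_k([0,1)))$. So $N_k^2$ is the expected length of the overlap of two independent copies of the interval $\Phi_k([0,1))$.

**Theorem 2.** *For these perpetuities the critical gain is $c^*=1/(2(1-r))$, in the following sense.*

a) *If $c>c^*$, then $n\Delta_n\to V(c)\in(0,\infty)$.*

b) *If $c\le c^*$, then*

$$-2c(1-\underline r)\le\liminf\frac{\log\Delta_n}{\log n}\le\limsup\frac{\log\Delta_n}{\log n}=-2c(1-r).$$

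The lower bounds hold even if the recursion is started at $F_S$. Whether $n\Delta_n$ is bounded at $c=c^*$ is not decided here.

To evaluate $r$ we need two definitions. With $S'$ an independent copy of $S$, the (lower) *correlation dimension* of $S$ is

$$D:=\liminf_{\varepsilon\downarrow0}\frac{\log P(|S-S'|\le\varepsilon)}{\log\varepsilon}.$$

Next, let $\psi_1,\ldots,\psi_\ell$ be affine maps with slopes $m_i>0$. For a word $w=w_1\ldots w_k$ put $\psi_w:=\psi_{w_1}\circ\cdots\circ\psi_{w_k}$ and $m_w:=m_{w_1}\cdots m_{w_k}$. The same product notation is used for other weights. The maps are *exponentially separated* if there is $\eta>0$ such that, for infinitely many $k$, any distinct words $v,w$ of length $k$ with $m_v=m_w$ satisfy $|\psi_v(0)-\psi_w(0)|\ge\eta^k$. For rational coefficients this holds as soon as distinct words give distinct maps.

**Theorem 3.** *In the setting of Theorem 2 let $r_0:=\min_{1/2\le s\le1}EM^s$.*

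a) *One always has $0<r_0\le\underline r\le r\le E\sqrt M<1$.*

b) *If $U$ has a density, then $r=\underline r=r_0$.*

c) *If $M$ equals a constant $m$, then $r=m^{(1+D)/2}$.*

d) *If $\Psi=\psi_i$ with probability $p_i>0$, where $\psi_1,\ldots,\psi_\ell$ are exponentially separated and may have slopes $m_i\ge1$, then*

$$r=\underline r=\max\Big\{\Big(\sum_ip_i^2m_i\Big)^{1/2},\ \min_{1/2\le s\le1}\sum_ip_im_i^s\Big\}.$$

The threshold in (3) is the true one exactly when $r=EM$. For a constant discount factor this means $D=1$.

**Remarks concerning Theorems 2 and 3.** a) The example of Section 1 is exponentially separated, since $2/5<1/2$. It has $r=\sqrt{0.328}$, so that $2(1-r)=0.854\ldots$.

b) Let $U=1$, and let $M$ equal $2/3$ or $4/3$ with probabilities $p$ and $1-p$, where $1/2<p<1$. The exponent of the prime 2 in $\psi_w(0)$ is 1 or 2 according to the first letter of $w$. By induction $\psi_w(0)$ determines $w$, so Theorem 3d applies. Put

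$$p':=\frac{\log(16/9)}{\log(8/3)}\approx0.587,\qquad p'':=\frac{2+3\sqrt2}7\approx0.892.$$

Then $E(M\log M)>0$ if and only if $p<p'$, and $\sum p_i^2m_i>(EM)^2$ if and only if $p>p''$. Hence (3) can be relaxed for $p<p'$, gives the exact threshold for $p'\le p\le p''$, and is insufficient for $p>p''$.

c) Let $U$ be uniform on $\{0,1\}$ and $M=m\in(1/2,1)$. A rational $m$ is not a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$, so Theorem 3d gives $r=m$. For $m=(\sqrt5-1)/2$ one has $D<1$ (Lau (1993)), and so $r>m$. Thus $c^*$ is a discontinuous function of the discount factor.

d) For $v_H(t):=t^{-1/2}1_{[H,H^2]}(t)$, the norm of $v_H\circ\Psi^{-1}-\sqrt M\,v_H$ stays bounded for each realization as $H\to\infty$, while $\|v_H\|\to\infty$. By (4) and dominated convergence, $E\sqrt M$ is both the norm and an approximate eigenvalue of $T$ on $L_2$. The spectral condition of the Hilbert space theory is therefore that of Theorem 1a, whatever the payments are.

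**Second application.** In a G/G/1 queue with interarrival time $A$, service time $B$ and stationary waiting time $W$, the variable $S=e^W$ solves (1) for $\Psi(t)=\max\{1,Mt\}$, $M=e^{B-A}$. Assume $EM<1$, $EM^2<\infty$ and $P(M>1)>0$. Let $R_1$ be the point mass at 1, which corresponds to an empty queue.

**Theorem 4.** *Let $s^*$ minimize $EM^s$ over $s\ge1/2$, and assume $EM^{2s^*}<\infty$. Then the conclusions of Theorem 2 hold with $r=\underline r:=EM^{s^*}$.*

For the M/M/1 queue with arrival rate $\lambda$ and service rate $\mu$, the assumptions amount to $\mu>\max\{2,\lambda+1\}$. One finds $s^*=(\mu-\lambda)/2$ and

$$c^*=\frac12\Big(\frac{\mu+\lambda}{\mu-\lambda}\Big)^2.$$

For $\lambda=1$ and $\mu=2.1$ this is about $3.97$, whereas (3) requires $c>11$.

## 3. Proof of Theorems 1 and 2

Put $X_n:=R_n-F_S$ and

$$\xi_n:=R_n\circ\Psi_n^{-1}-E(R_n\circ\Psi_n^{-1}\mid\Psi_1,\ldots,\Psi_{n-1}),\qquad \Theta_{k,n}:=\prod_{i=k+1}^n\big((1-\alpha_i)I+\alpha_iT\big).$$

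Recursion (2) reads $X_{n+1}=((1-\alpha_n)I+\alpha_nT)X_n+\alpha_n\xi_n$. Since the $\xi_n$ are martingale differences,

$$\Delta_{n+1}=\|\Theta_{0,n}X_1\|^2+\sum_{k=1}^n\alpha_k^2\,E\|\Theta_{k,n}\xi_k\|^2.\tag{5}$$

Let $Z_{k,n}$ count the successes in independent trials with success probabilities $\alpha_{k+1},\ldots,\alpha_n$. Then

$$\Theta_{k,n}=\sum_jP(Z_{k,n}=j)\,T^j,\qquad \pi_{k,n}(x):=Ex^{Z_{k,n}}=\prod_{i=k+1}^n(1-(1-x)\alpha_i).\tag{6}$$

For fixed $k$ and $0<x<1$ one has $\pi_{k,n}(x)=n^{-c(1-x)+o(1)}$.

With $L_n$ the Lipschitz constant of $\Psi_n$, we also have

$$y(R_{n+1})\le(1-\alpha_n+\alpha_nL_n)\,y(R_n)+\alpha_n|\Psi_n(0)|.\tag{7}$$

The first factor on the right is independent of $R_n$, and its $L_2(P)$-norm is at most $1-\alpha_n(1-EL)/2$ for large $n$. By Minkowski's inequality, $\sup_nEy(R_n)^2<\infty$. Consequently the two distribution functions in the definition of $\xi_n$ satisfy

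$$\xi_n=G_n-G_n',\qquad \sup_nE\big(y(G_n)+y(G_n')\big)^2<\infty.\tag{8}$$

**Lemma 1.** *Let $0<\rho<1$, and suppose that $\|T^jX_1\|^2+E\|T^j\xi_k\|^2\le C\rho^{2j}$ for all $j\ge0$, $k\ge1$. Then*

$$\Delta_n\le n^{-\min\{1,\,2c(1-\rho)\}+o(1)}.$$

*If $2c(1-\rho)>1$, then $n\Delta_n\to V(c)<\infty$.*

*Proof.* Fix $0<\kappa<2c(1-\rho)$. By (6) and Minkowski's inequality,

$$E\|\Theta_{k,n}\xi_k\|^2\le C\pi_{k,n}(\rho)^2\le C(k/n)^\kappa,\qquad \|\Theta_{0,n}X_1\|^2\le Cn^{-\kappa}.$$

Inserting these bounds in (5) proves the first assertion. In particular, $\Delta_n\to0$.

For the second assertion take $\kappa>1$, and let $k=\lceil nx\rceil$ with $0<x<1$. Then $\Theta_{k,n}\to x^{c(I-T)}$ in operator norm. Moreover, $\xi_k$ differs from the copy $F_S\circ\Psi_k^{-1}-F_S$ of $\xi$ by $X_k\circ\Psi_k^{-1}-TX_k$, whose mean squared norm is at most $EL\cdot\Delta_k\to0$. Hence

$$n^2\alpha_k^2\,E\|\Theta_{k,n}\xi_k\|^2\longrightarrow c^2x^{-2}E\|x^{c(I-T)}\xi\|^2.$$

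The left side is at most $C\max\{1,x^{\kappa-2}\}$. Integration over $x$, dominated convergence and (5) give the limit. □

The lower bounds use the positivity of $T$, which prevents cancellation in (6).

**Lemma 2.** *Let $0\le g\in L_2$ and $k\ge0$ be fixed, and suppose that $\|\Theta_{k,n}g\|^2\le C\Delta_{n+1}$ for all $n\ge k$. If $0<x<\limsup\|T^jg\|^{1/j}$, then*

$$\limsup\frac{\log\Delta_n}{\log n}\ge-2c(1-x).$$

*The same statement holds with both upper limits replaced by lower limits.*

*Proof.* Write $g_j:=\|T^jg\|$, and note that $x<1$ by (4). As all the functions $T^jg$ are nonnegative,

$$\|\Theta_{k,n}g\|^2\ge\sum_jP(Z_{k,n}=j)^2g_j^2.\tag{9}$$

If $x<\liminf g_j^{1/j}$, then no $g_j$ vanishes and $\sum_jx^{2j}g_j^{-2}<\infty$. The Cauchy–Schwarz inequality and (9) give $\pi_{k,n}(x)\le C\|\Theta_{k,n}g\|$. This proves the statement on lower limits.

For upper limits, let $\tilde P$ be the law of independent trials with success probabilities

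$$\tilde\alpha_i:=\frac{x\alpha_i}{1-(1-x)\alpha_i}\in[x\alpha_i,\alpha_i].$$

Then $\tilde P(Z_{k,n}=j)=x^jP(Z_{k,n}=j)/\pi_{k,n}(x)$. The process $n\mapsto Z_{k,n}$ a.s. leaves each state exactly once, so $\sum_{n\ge k}\tilde\alpha_{n+1}\tilde P(Z_{k,n}=j)=1$. Multiplying by $x^{-j}g_j$ and using (9), we obtain

$$x^{-j}g_j\le\sum_{n\ge k}\alpha_{n+1}\frac{\|\Theta_{k,n}g\|}{\pi_{k,n}(x)}\qquad\text{for every }j.$$

The left side is unbounded, so the series diverges. For each $\varepsilon>0$ it follows that $\|\Theta_{k,n}g\|\ge n^{-\varepsilon}\pi_{k,n}(x)$ infinitely often. □

For affine maps, the functions in (5) can be compared with the single function $h$. The duality argument below is a standard one from harmonic analysis (compare Bojarski (1988)).

**Lemma 3.** *Let $\Psi$ be affine with positive slope, and let $\Theta$ be a convex combination of powers of $T$. For $F,G\in\Gamma_1$ and every bounded interval $J$ of positive length,*

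$$\|\Theta(F-G)\|\le C(1+y(F)+y(G))\,\|\Theta h\|,\qquad \|\Theta h\|\le C_J\|\Theta1_J\|,$$

*where $C$ is absolute and $C_J$ depends only on $J$.*

*Proof.* There is a random increasing affine map $\Phi$ such that $\Theta1_J=E1_{\Phi(J)}$ for all intervals $J$. Let $J\subset J'$ be bounded intervals, let $0\le f\in L_2$, and let $f^*$ be the uncentred Hardy–Littlewood maximal function of $f$. On $\Phi(J)$ the function $f^*$ is at least the average of $f$ over $\Phi(J')$. Thus

$$\int_{\Phi(J')}f\le\frac{|J'|}{|J|}\int_{\Phi(J)}f^*.$$

Taking expectations and using $\|f^*\|\le C\|f\|$, we get

$$\|\Theta1_{J'}\|\le C\,\frac{|J'|}{|J|}\,\|\Theta1_J\|.\tag{10}$$

The second assertion follows by choosing $J'\supset J\cup[0,1)$. For the first, put $F_0:=1_{[0,\infty)}$ and note that $|F-F_0|\le\int1_{[-1-|x|,\,1+|x|]}\,dF(x)$. Apply Minkowski's inequality and (10) with $J=[0,1)$, and do the same for $G$. □

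*Proof of Theorem 2.* We use $0<\underline r\le r<1$ from Theorem 3a, whose proof does not depend on the present one. By Lemma 3 and (8), the hypothesis of Lemma 1 holds for every $\rho\in(r,1)$. This gives part a) and the upper bound in part b).

Obtain $\Psi'$ from $\Psi$ by drawing $U$ afresh in case (i), and $M$ afresh in case (ii). Then $v:=R_1\circ(\Psi')^{-1}-R_1\circ\Psi^{-1}$ is the difference of two copies of $\xi_1$. By (5),

$$E\|\Theta_{1,n}v\|^2\le4\alpha_1^{-2}\Delta_{n+1}.$$

With positive probability the new value is the smaller one. In that case $\Psi'<\Psi$ on the support of $R_1$, so $v$ is nonnegative, right-continuous and not identically zero. It then dominates $\varepsilon1_J$ for some rational $\varepsilon>0$ and some interval $J$ with distinct rational endpoints. By countability, one fixed pair $(\varepsilon,J)$ works with positive probability.

Lemma 3 now gives $\|\Theta_{1,n}h\|^2\le C\Delta_{n+1}$, and Lemma 2 yields both lower bounds. □

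From now on let $\Pi_k:=M_1\cdots M_k$. For $s>0$ with $EM^s<\infty$, let $P_s$ be the law under which the $M_j$ are independent with distribution $m^sP(M\in dm)/EM^s$, the payments being unchanged. Its drift is $x_s:=E_s\log M=\frac d{ds}\log EM^s$. For nonnegative $Y$ depending on the first $k$ maps,

$$E(\Pi_k^sY)=(EM^s)^kE_sY.\tag{11}$$

*Proof of Theorem 1.* a) Since $|\xi_k|\le1$, we have $\|\xi_k\|^2\le\|\xi_k\|_1\le y(G_k)+y(G_k')$, and likewise $\|X_1\|<\infty$. By (4) and (8), Lemma 1 applies with every $\rho\in(E\sqrt L,1)$.

b) Let $M$ have the prescribed law, and let $U$ be independent of $M$ with $P(U=1)=\varepsilon=1-P(U=0)$. Considering only the event that the first $k$ payments vanish gives

$$T^kh(t)\ge(1-\varepsilon)^kP(\Pi_k>t),\qquad t\ge0.$$

Fix $K>|x_{1/2}|$ and integrate against $t^{-1/2}$ over $[e^{-Kk},e^{Kk}]$. By the Cauchy–Schwarz inequality,

$$\sqrt{2Kk}\,N_k\ge(1-\varepsilon)^kE\big[\Pi_k^{1/2};\ 4e^{-Kk}\le\Pi_k\le e^{Kk}\big].$$

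By (11) and the law of large numbers, the last expectation is $(1-o(1))(E\sqrt M)^k$. Thus $\underline r\ge(1-\varepsilon)E\sqrt M$. For small $\varepsilon$ we get $2c(1-\underline r)<1$, and Theorem 2b gives $n\Delta_n\to\infty$. □

## 4. Proof of Theorem 3

*Part* a). The upper bound follows from (4). For the lower bound let $s$ attain $r_0$, and put $x:=x_s$. Then $x\ge0$ if $s<1$, and $x\le0$ if $s>1/2$. In all cases $(1-s)x=x^+/2$.

Fix $\varepsilon>0$ and put $J_k:=[-e^{(x^++\varepsilon)k},e^{(x^++\varepsilon)k}]$. Since $\Phi_k(t)=\Pi_kt+\sum_{j\le k}\Pi_jU_j$, the strong law shows that the event

$$\Omega_k:=\{\Pi_k\ge e^{(x-\varepsilon)k},\ \Phi_k([0,1))\subset J_k\}$$

satisfies $P_s(\Omega_k)\to1$. By (11),

$$|J_k|^{1/2}N_k\ge\int_{J_k}T^kh\ge E[\Pi_k;\Omega_k]\ge r_0^k\,e^{(1-s)(x-\varepsilon)k}P_s(\Omega_k).$$

Taking $k$th roots and letting $\varepsilon\downarrow0$ gives $\underline r\ge r_0$.

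*Part* b). If $U$ has density $f$, then $Tv=E[(v*f)(\cdot/M)]$. Split $f=f_1+f_2$ with $f_1$ bounded and $\|f_2\|_1\le r_0/2$. Let $s$ attain $r_0$. As $1\le1/s\le2$, Young's inequality and $E\sqrt M<1$ give

$$\|Tv\|\le C\|v\|_{1/s}+\tfrac12r_0\|v\|.$$

By (4), $\|T^kh\|_{1/s}\le r_0^k$. Hence $N_{k+1}\le Cr_0^k+\frac12r_0N_k$, so $N_k=O(r_0^k)$. Now use part a).

*Part* c). The function $v(t):=F_S(t)-F_S(t-1)$ is nonnegative and dominates a positive multiple of the indicator of an interval. By Lemma 3, $\|T^kv\|/N_k$ is bounded away from zero and infinity. Further, $T^kv(t)=F_S(t)-F_S(t-m^k)$, so

$$\|T^kv\|^2=E(m^k-|S-S'|)^+.$$

This lies between $\frac12m^kP(|S-S'|\le m^k/2)$ and $m^kP(|S-S'|\le m^k)$, which proves the assertion.

*Part* d). We use the following result, the case $q=2$ of Theorem 6.6 in Shmerkin (2019).

> *Let $\psi_1,\ldots,\psi_\ell$, $\ell\ge2$, be exponentially separated affine maps with slopes $m_i\in(0,1)$. Let $(q_i)$ be a positive probability vector, and let $\nu$ be the compactly supported probability measure with $\nu=\sum_iq_i\,\nu\circ\psi_i^{-1}$. Then $\nu$ has correlation dimension $\min\{1,\tau\}$, where $\sum_iq_i^2m_i^{-\tau}=1$.*

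For a word $w$ let $e_w:=m_w^{-1/2}1_{\psi_w([0,1))}$, a nonnegative unit vector in $L_2$.

**Lemma 4.** *Let $\psi_1,\ldots,\psi_\ell$ be exponentially separated affine maps with arbitrary slopes $m_i>0$. Suppose that weights $a_i>0$ satisfy*

$$\sum_ia_i^2<1,\qquad \sum_ia_im_i^\sigma<1\quad\text{for some }\sigma\in[0,\tfrac12].\tag{12}$$

*Then $\big\|\sum_{|w|=k}a_we_w\big\|\le e^{o(k)}$.*

*Proof.* The *type* of a word is the vector of its letter counts. It determines the slope $m_w$. Words of length $k$ have at most $(k+1)^\ell$ types.

*Step 1: all slopes are less than 1.* The case $\ell=1$ is trivial, so let $\ell\ge2$. Choose the real number $\sigma'<\sigma$ for which the $q_i:=a_im_i^{\sigma'}$ sum to 1, and let $\nu,\tau$ be as in Shmerkin's theorem. Since $\sum q_i^2m_i^{-2\sigma'}=\sum a_i^2<1$, we have $\min\{1,\tau\}\ge2\sigma'$.

Sum over the words of length $k$ of one type, with common slope $m$. The identity $\nu=\sum_{|w|=k}q_w\,\nu\circ\psi_w^{-1}$ gives

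$$\Big\|\sum_wa_we_w\Big\|^2\le m^{-2\sigma'}\sum_{v,w}q_vq_w1\{|\psi_v(0)-\psi_w(0)|<m\}\le m^{-2\sigma'}(\nu\otimes\nu)\{|x-y|\le Cm\}.$$

Because $(\min m_i)^k\le m\le(\max m_i)^k$, the right side is at most $e^{o(k)}$, uniformly in the type. The triangle inequality over types finishes this case.

In the general case we shall replace long, slowly contracting parts of a word by fixed rearrangements that contract evenly. The rearrangements receive extra weight to compensate for the words they replace.

*Step 2: new weights.* Let $\gamma<1$ be the larger of the two sums in (12). Choose $\delta\in(0,1)$ with $\beta:=\gamma e^\delta<1$, and put $C_0:=1+\sum_i|\log m_i|$. Since $0\le\sigma\le1/2$,

$$\sum\{a_w:\ |w|=k,\ m_w\ge e^{-2\delta k}\}\le e^{2\sigma\delta k}\gamma^k\le\beta^k.\tag{13}$$

Call a word of length $b$ a *block*, and call it *sorted* if its letters are nondecreasing. There are at most $H:=(b+1)^\ell$ sorted blocks. Give a block $x$ the weight

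$$\tilde a_x:=H\big(a_x+\beta^b\,1\{x\text{ is sorted and }m_x<1\}\big).$$

Then

$$\sum_x\tilde a_x^2\le2H^2(\gamma^b+H\beta^{2b}),\qquad \sum_x\tilde a_xm_x^\sigma\le H(\gamma^b+H\beta^b).\tag{14}$$

Fix $b\ge4C_0/\delta$ so large that both bounds are less than 1. In particular, $H\beta^b<1$. Extend $\tilde a$ multiplicatively to sequences of blocks.

*Step 3: cutting a word.* The *pattern* of a word $x_1\ldots x_n$ of $n$ blocks is the sequence of its block types. There are at most $H^n$ patterns. Fix one, and let $G$ be the sum of $a_we_w$ over the words with this pattern. We show that

$$\|G\|\le H^{-n}e^{o(n)},\qquad\text{uniformly in the pattern.}\tag{15}$$

The pattern determines the path

$$Y_j:=\sum_{i\le j}(\log m_{x_i}+\delta b),\qquad 0\le j\le n,$$

whose steps have size at most $C_0b$. If $Y_n\ge0$, then (13) gives $\|G\|\le\beta^{bn}\le H^{-n}$.

Suppose that $Y_n<0$, and let $j^*$ be the first $j$ with $Y_j\le Y_n$. Cut the sequence of blocks at each time $j\le j^*$ at which $Y$ reaches a new strict minimum. The time $j^*$ is one of these. Over each resulting *stretch*, including the one from $j^*$ to $n$, the change of $Y$ has absolute value at most $C_0b$. The change is negative except possibly over the last stretch.

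Call a stretch of $l$ blocks *long* if $l\ge K:=\lceil4C_0/\delta\rceil$, and *short* otherwise. The logarithm of the slope of a long stretch lies in

$$\big[-\tfrac54\delta bl,\ -\tfrac34\delta bl\big].\tag{16}$$

Sort its letters and deal them cyclically into $l$ blocks. Each new block is sorted, and each of its letter counts differs from the average over the $l$ blocks by less than 1. Its log-slope is therefore at most $-\frac34\delta b+C_0\le-\frac12\delta b$. This *rearranged stretch* depends only on the pattern.

*Step 4: replacing the long stretches.* If $w$ has stretches $v_1,\ldots,v_p$, then

$$\psi_w(t)=m_wt+\sum_{i=1}^pm_{v_1}\cdots m_{v_{i-1}}\,\psi_{v_i}(0),$$

and all slopes in this formula are fixed by the pattern. Hence rearranging the long stretches translates $e_w$ by an amount that does not depend on the contents of the short stretches.

Let $u$ range over the contents of the short stretches allowed by the pattern. Let $\tilde w(u)$ be the word with these short stretches and with rearranged long stretches. For fixed contents $z$ of the long stretches, the corresponding part of $G$ is a translate of $a_z\sum_ua_ue_{\tilde w(u)}$.

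If the long stretches contain $n_1$ blocks in all, then $\sum_za_z\le\beta^{bn_1}$ by (13) and (16). The triangle inequality, the definition of $\tilde a$ and positivity now give

$$\|G\|\le\beta^{bn_1}\Big\|\sum_ua_ue_{\tilde w(u)}\Big\|\le H^{-n}\Big\|\sum_u\tilde a_{\tilde w(u)}e_{\tilde w(u)}\Big\|.\tag{17}$$

*Step 5: reduction to contractions.* Each $\tilde w(u)$ consists of pieces of fewer than $K$ blocks, namely short stretches and single rearranged blocks. Except possibly for the last piece, their average log-slope per block is at most $-\delta b/2$. So any $K'\ge2K$ consecutive blocks have log-slope at most

$$2KC_0b-(K'-2K)\delta b/2.$$

Fix $K'$ so large that this is negative, and let $\mathcal Y$ be the set of words of length $K'b$ with slope less than 1. If $K'$ divides $n$, the $\tilde w(u)$ are distinct words of length $n/K'$ over the alphabet $\mathcal Y$.

The contractions $\psi_y$, $y\in\mathcal Y$, are exponentially separated. Indeed, appending a common suffix to two words of equal slope does not change $\psi_v(0)-\psi_w(0)$. Separation $\eta^k$ at length $k$ therefore also holds at the largest multiple of $K'b$ not exceeding $k$.

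By (14), the weights $\tilde a_y$, $y\in\mathcal Y$, satisfy (12). Enlarge the last sum in (17) to all words of length $n/K'$ over $\mathcal Y$ and apply Step 1. This proves (15) when $K'$ divides $n$. Summing over patterns proves the lemma when $K'b$ divides $k$.

Finally, $v\mapsto m_i^{-1/2}v\circ\psi_i^{-1}$ is an isometry taking $e_w$ to $e_{iw}$. Passing from $k$ to $k+1$ thus multiplies the norm by at most $\sum_ia_i$, and the lemma follows for all $k$. □

We can now finish part d). We have $T^kh=\sum_{|w|=k}p_wm_w^{1/2}e_w$. Keeping only the diagonal terms of the squared norm gives $N_k^2\ge(\sum_ip_i^2m_i)^k$. Together with part a), this shows that $\underline r$ is at least the asserted maximum.

Conversely, let $\rho$ exceed that maximum, and let $s$ attain $r_0$. The weights $a_i:=p_im_i^{1/2}/\rho$ satisfy (12) with $\sigma=s-1/2$. Lemma 4 gives $N_k\le\rho^ke^{o(k)}$, so $r\le\rho$. □

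## 5. Proof of Theorem 4

The minimum of $EM^s$ is familiar as a rate of convergence for the maximum of a random walk (Veraverbeke and Teugels (1975)). Here the $L_2$-norm imposes the restriction $s\ge1/2$. Write $s=s^*$ and $r=EM^s\le EM<1$. For $v$ vanishing on $(-\infty,1)$,

$$T^kv(t)=E\Big[v(t/\Pi_k);\ t\ge\max_{0\le j\le k}\Pi_j\Big].\tag{18}$$

For such $v$ put $\|v\|_*^2:=\int_1^\infty v(t)^2t^{2s-1}dt$. Then $\|v\|\le\|v\|_*$, and (18) gives $\|Tv\|_*\le r\|v\|_*$. Let $y_s(F):=\int x^s\,dF(x)$. Since $\|1_{[1,x)}\|_*\le x^s$, distribution functions $F,G$ on $[1,\infty)$ satisfy

$$\|F-G\|_*\le y_s(F)+y_s(G).$$

From $S\stackrel d=\sup_{j\ge0}\Pi_j$ we get $y_s(F_S)\le\sum_jr^j<\infty$. Moreover,

$$y_s(R_{n+1})\le(1-\alpha_n+\alpha_nM_n^s)\,y_s(R_n)+\alpha_n.$$

As $EM^{2s}<\infty$, the argument after (7) shows that $Ey_s(R_n)^2$ and $E\|\xi_n\|_*^2$ are bounded. So Lemma 1 applies with $\rho=r$. Also $V(c)>0$, because $P(M>1)>0$ makes $S$ unbounded.

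For the lower bound put $g:=1_{[1,4)}$. Then $X_1\ge P(S>4)\,g$, so (5) gives $\|\Theta_{0,n}g\|^2\le C\Delta_{n+1}$. By Lemma 2 it suffices to prove $\liminf\|T^kg\|^{1/k}\ge r$.

By minimality, $x:=x_s$ satisfies $x\ge0$ and $(s-1/2)x=0$. For $\varepsilon>0$ let

$$\Omega_k:=\Big\{\max_{0\le j\le k}\Pi_j=\Pi_k\le e^{(x+\varepsilon)k}\Big\}.$$

If $\Pi_k\ge1$, some cyclic shift of $M_1,\ldots,M_k$ has its largest partial product at the end: start just after an index at which the maximum is attained. Under $P_s$ the variable $\log M$ has finite positive variance. Exchangeability and the central limit theorem therefore give, for large $k$,

$$P_s(\Omega_k)\ge\frac1k\,P_s\big(0\le\log\Pi_k\le(x+\varepsilon)k\big)\ge\frac1{3k}.$$

Integrate (18), with $v=g$, against $t^{-1/2}$ over $[1,4e^{(x+\varepsilon)k}]$. The Cauchy–Schwarz inequality and (11) yield

$$C\sqrt k\,\|T^kg\|\ge E[\Pi_k^{1/2};\Omega_k]\ge\frac{r^ke^{-(s-1/2)\varepsilon k}}{3k}.$$

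Taking $k$th roots and letting $\varepsilon\downarrow0$ completes the proof. □
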